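# Sharp Quantum Lower Bounds for Nonsmooth Convex Optimization over High-Dimensional Simplices and $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Augustino et al. showed that a quantum computer can run mirror descent from function values alone. We show that, for Lipschitz convex objectives in high dimension, no quantum algorithm improves on the iteration count of optimally tuned mirror descent over the simplex, the spectraplex, or an $\ell_p$ ball with $1<p<\infty$, even in the leading constant.

On the $d$-dimensional simplex, accuracy $\varepsilon\le1$ takes $(1-o(1))\ln d/\Lambda(\varepsilon)$ subgradient queries when $1/\varepsilon=d^{o(1)}$. Here $\Lambda(\varepsilon)\sim\varepsilon^2/2$ is the optimal function in Pinsker's inequality. The order $\varepsilon^{-2}\ln d$ persists for all large $d\ge\varepsilon^{-7}$. For $1<p<\infty$ we determine the leading constant as $\varepsilon\to0$, in dimension at least polynomial in $1/\varepsilon$. For $2\le p<\infty$ we do the same for $\ell_p$-sums of polynomially many copies of any fixed finite-dimensional normed space.

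The bounds allow polynomially many parallel queries per round, so they also close the gap at $p=1$ in the nonsmooth parallel lower bounds of Diakonikolas and Guzmán.

## 1 Introduction

Mirror descent is the standard way to adapt a gradient method to the geometry of a problem. It underlies multiplicative weights and many solvers for games and semidefinite programs. The task it addresses is
$$
\text{find }\hat x\in\mathcal X\text{ with }f(\hat x)\le\min_{x\in\mathcal X}f(x)+\varepsilon, \tag{OPT}
$$
where $\mathcal X$ is a compact convex subset of a finite-dimensional normed space $V$, and $f:V\to\mathbb R$ is convex and $1$-Lipschitz. For a $G$-Lipschitz objective, replace $\varepsilon$ by $\varepsilon/G$.

Augustino et al. [1] implement each iteration of mirror descent with logarithmically many quantum queries to an approximate evaluation oracle. With a $\mu$-strongly convex mirror map and initial Bregman distance $R^2$, their method takes $O(R^2/(\mu\varepsilon^2))$ iterations. Their solvers for semidefinite programs, linear programs and zero-sum games all use the simplex, where this count is $O(\varepsilon^{-2}\ln d)$.

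Their speedup lies in the cost of one iteration, which leaves open whether the number of iterations can also be reduced. Classical lower bounds do not decide this. Garg, Kothari, Netrapalli and Sherif [2] showed that the textbook hard instances admit a quadratic quantum speedup. They also gave harder instances that rule out a speedup in Euclidean space. That argument needs every query to be nearly orthogonal to a random direction, and this fails on the simplex.

We determine the quantum complexity of (OPT) in the non-Euclidean setting. Suppose the mirror map varies by $R^2$ over $\mathcal X$ and its Bregman divergence is at least $\varphi(\|y-x\|)$, with $\varphi$ convex. Then mirror descent needs at most
$$
R^2/\varphi(\varepsilon)
$$
subgradients. In each case below, we show that every quantum algorithm needs a $1-o(1)$ fraction of this number.

- In Section 2 we treat the simplex and the spectraplex. The answer is $\ln d/\Lambda(\varepsilon)$ when $1/\varepsilon=d^{o(1)}$ (Theorem 2.1). In particular, the factor $\ln d$ cannot be removed, even at constant accuracy.
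- In Section 3 we treat $\ell_p$ balls with $1<p<\infty$, for small $\varepsilon$ and polynomially large dimension (Theorem 3.1). For example, the answer is $3/\varepsilon^2$ at $p=4/3$ and $3/\varepsilon^4$ at $p=4$.
- In the same section we start from an arbitrary finite-dimensional normed space $E$. For $2\le p<\infty$ and small $\varepsilon$, the best mirror map for $E$ gives the optimal algorithm on an $\ell_p$-sum of polynomially many copies of $E$ (Theorem 3.2).

To our knowledge, the non-Euclidean constants are new even for deterministic classical algorithms.

**Notation.** We write $[N]=\{1,\dots,N\}$. The probability simplex $\Delta^d$ carries the $\ell_1$ norm. The spectraplex $\mathbb S^d$, the set of $d\times d$ positive semidefinite matrices of unit trace, carries the trace norm. The unit ball of $\ell_p^d$ is $\mathcal B_p^d$, and $q=p/(p-1)$. The space $\ell_p^n(E)$ is $E^n$ with norm $(\sum_j\|x_j\|^p)^{1/p}$. Binary relative entropy is $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

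## 2 Entropic setting: the simplex and the spectraplex

| Domain | Optimal number of rounds | Result | Earlier parallel or quantum lower bound |
|---|---|---|---|
| $\Delta^d$, $\mathbb S^d$ | $\ln d/\Lambda(\varepsilon)$ | Thm 2.1 | $\Omega(\varepsilon^{-2/3})$, parallel, on $\mathcal B_1^d$ [3] |
| $\mathcal B_p^d$, $1<p\le2$ | $1/((p-1)\varepsilon^2)$ | Thm 3.1 | $\Omega(\varepsilon^{-2})$, parallel [3]; quantum for $p=2$ [2] |
| $\mathcal B_p^d$, $2\le p<\infty$ | $1/(\kappa_p\varepsilon^p)$ | Thm 3.1 | $\Omega(\varepsilon^{-p})$, parallel [3] |
| Ball of $\ell_p^n(E)$, $2\le p<\infty$ | $1/(\kappa_p(E)\varepsilon^p)$ | Thm 3.2 | |

*Table 1. Complexity of (OPT) up to a factor $1-o(1)$, in the high-dimensional regimes stated in the theorems. Mirror descent attains every entry of the second column.*

Our lower bounds hold for any oracle that reveals only local information.

**Definition 1 (Local oracle).** A local oracle assigns a unitary $U_{f,x}$ to each convex $f:V\to\mathbb R$ and each $x\in V$, so that $U_{f,x}=U_{f',x}$ whenever $f$ and $f'$ agree near $x$. It acts by
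$$
O_f|x\rangle|y\rangle=|x\rangle\,U_{f,x}|y\rangle .
$$

Rounded function values give a local oracle, so the definition covers the approximate binary oracle of [1] at any precision. It also covers subgradients, higher derivatives, and controlled and inverse queries.

An algorithm of *depth* $T$ and *width* $W$ fixes a finite set of query points, which may lie outside $\mathcal X$. It alternates unitaries independent of $f$ with $T$ applications of $O_f^{\otimes W}$, and then measures to obtain a point of $\mathcal X$. Let $Q_W(\mathcal X,\varepsilon)$ be the least depth, over all local oracles, that solves (OPT) for every $f$ with probability at least $2/3$. The case $W=1$ is ordinary query complexity.

The relevant modulus for the entropy is Vajda's function [4],
$$
\Lambda(v)=\min\{\mathrm{kl}(a\|b):0\le b\le a\le1,\ a-b=v/2\}=\frac{v^2}{2}+O(v^4).
$$
It is the least relative entropy between two distributions at $\ell_1$ distance $v$.

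**Theorem 2.1 (Simplex and spectraplex, informal version of Theorem B.1).** *Let $\mathcal X$ be $\Delta^d$ or $\mathbb S^d$, and let $\varepsilon\in(0,1]$. If $d\to\infty$ with $1/\varepsilon$ and $\ln W$ at most $d^{o(1)}$, then*
$$
Q_W(\mathcal X,\varepsilon)=(1-o(1))\,\frac{\ln d}{\Lambda(\varepsilon)}.
$$
*If $d$ is large, $d\ge\varepsilon^{-7}$ and $W\le\mathrm{poly}(d)$, then $Q_W(\mathcal X,\varepsilon)=\Theta(\varepsilon^{-2}\ln d)$.*

In this range the simplex algorithm of [1] therefore has the optimal order of iterations. Its query count is optimal up to the logarithmic cost of estimating one subgradient.

To see the difficulty, consider Nemirovski's function [5], $\max_t\{\langle\xi_t,x\rangle-t\gamma\}$, with random sign vectors $\xi_t$. If the undiscovered inner products agree to within $\gamma$, the pieces can only be found in order, one per round. On the simplex, a query supported on a few coordinates makes these inner products fluctuate by a constant, so later pieces appear early.

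We replace each linear form by an $\ell_1$ distance:
$$
h_t(x)=\|x+\tau\xi_t\|_1-\tau d .
$$
This equals $\langle\xi_t,x\rangle$ when all coordinates of $x$ are at most $\tau$ in magnitude. Any excess above $\tau$ adds the same amount to every piece, so a concentrated query gains nothing. We take $\tau$ small enough to hide the pieces and large enough that a good solution is unaffected. Counting the coordinates available to such a solution produces $\Lambda$.

**Related work.** Classical sequential lower bounds go back to Nemirovski and Yudin [6]; see [7] for randomized algorithms. The exact Euclidean constant is known classically [8].

Parallel lower bounds begin with [5], and Bubeck et al. [9] reduced the dimension they require. Diakonikolas and Guzmán [3] obtained the right exponent of $\varepsilon$ for $1<p<\infty$ and left a polynomial gap on the $\ell_1$ ball. Nie, Shyam and Bullins [10] give parallel $\ell_p$ bounds on a domain restricted to vectors with small coordinates. We impose no such restriction.

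Our passage from hidden pieces to quantum lower bounds is the hybrid argument of [2, 11]. The quantum bounds of Childs [12] and Augustino et al. [13] are nearly linear in the dimension and concern the complementary regime of high accuracy. Random sign matrices have long been used to prove that exponential weights has asymptotically optimal *regret* [14]. In that online problem the rules of the game hide the future losses, whereas here the objective itself must hide them.

## 3 Normed setting: $\ell_p$ balls and arbitrary norms

For $p\ge2$ define
$$
\kappa_p=\inf_{t\ne0}\frac{|1+t|^p-1-pt}{|t|^p}\in(0,1].
$$
For instance, $\kappa_2=1$ and $\kappa_4=1/3$.

**Theorem 3.1 ($\ell_p$ balls, informal version of Theorems C.2 and C.4).** *Fix $1<p<\infty$. Let $\varepsilon\to0$, with $d$ at least a suitable polynomial in $1/\varepsilon$ and $\ln W$. Then*
$$
Q_W(\mathcal B_p^d,\varepsilon)=(1-o(1))\cdot
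\begin{cases}
1/((p-1)\varepsilon^2), & 1<p\le2,\\
1/(\kappa_p\varepsilon^p), & 2\le p<\infty.
\end{cases}
$$

The hard instances again consist of hidden pieces, but the pieces are now dependent. In each coordinate, their coefficients form a martingale difference sequence. This suffices to hide them, and it lets each new piece concentrate where the solution is already expected to be large.

**Remark 1.** The dependence matters. At $p=4/3$, independent centered coefficients with $\mathbb E g_t^4\le1$ satisfy $\mathbb E(\sum_{t\le N}g_t)^4\le3N^2$. With such coefficients our method (Lemma C.1) gives at most $\sqrt3/\varepsilon^2$ rounds, while the answer is $3/\varepsilon^2$.

The construction also applies to vector-valued martingales. Let $E\neq\{0\}$ be a finite-dimensional normed space and let $p\ge2$. Define $\kappa_p(E)$ as the largest $\kappa$ for which some convex $\Phi:E\to\mathbb R$ satisfies
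$$
0\le\Phi(x)\le\|x\|^p,\qquad \Phi(y)\ge\Phi(x)+\langle s,y-x\rangle+\kappa\|y-x\|^p \tag{1}
$$
for all $x,y\in E$ and $s\in\partial\Phi(x)$. For $p=2$, this is half the best strong convexity constant of a normalized mirror map.

**Theorem 3.2 (Arbitrary norms, informal version of Theorem C.4).** *Fix $E$ and $2\le p<\infty$, and let $\mathcal X$ be the unit ball of $\ell_p^n(E)$. Let $\varepsilon\to0$, with $n$ at least a suitable polynomial in $1/\varepsilon$ and $\ln W$. Then*
$$
Q_W(\mathcal X,\varepsilon)=\frac{1-o(1)}{\kappa_p(E)\,\varepsilon^p}.
$$

Thus any quantum speedup over mirror descent that exists in $E$ disappears after taking polynomially many copies of $E$.

**Related work.** The correspondence between uniformly convex functions and martingale inequalities is due to Pisier [15], and Lemma C.3 is a version of his argument. Srebro, Sridharan and Tewari [16] used it to show that mirror descent is nearly optimal for online learning in general geometries. Theorem 3.2 is a sharp-constant counterpart for minimizing one fixed function with quantum queries. Sharp scalar martingale inequalities of the dual kind are studied in [17]. When the domain and the Lipschitz condition use different norms, mirror descent can be beaten classically [18].

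## 4 Conclusion and discussions

In the high-dimensional regimes of Table 1, a quantum computer can make each iteration of mirror descent cheaper, as in [1]. It cannot save a constant fraction of the iterations, even with polynomially many queries per round.

*Limitations and future work.* The constants are attained with subgradient queries; we do not determine the constant for function-value queries. Some relation between $d$ and $\varepsilon$ is necessary, because cutting-plane methods use $\widetilde O(d)$ subgradients, but we have not found the weakest one. We do not treat $p=\infty$ or smooth objectives. Finally, our simplex instances have exponentially many linear pieces, so they give no lower bound for explicitly given linear or semidefinite programs of polynomial size.

## References

[1] B. Augustino, E. Fontana, D. Herman, J. L. Kim, J. Watkins, S. Chakrabarti, M. Pistoia. Fast zeroth-order convex optimization with quantum gradient methods. arXiv:2503.17356, 2025.

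[2] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. ITCS, 2021.

[3] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.

[4] I. Vajda. Note on discrimination information and variation. IEEE Trans. Inform. Theory, 1970.

[5] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[6] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inform. Theory, 2017.

[8] Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. Math. Program., 2016.

[9] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

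[10] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

[11] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.

[12] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

[13] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

[14] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, M. Warmuth. How to use expert advice. J. ACM, 1997.

[15] G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.

[16] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

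[17] I. Pinelis. Best possible bounds of the von Bahr–Esseen type. Ann. Funct. Anal., 2015.

[18] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[19] Y. Nesterov. Primal-dual subgradient methods for convex problems. Math. Program., 2009.

[20] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[21] T. Cover, J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

---

# Technical appendices

- Section A records the guarantee of mirror descent and the hybrid argument.
- Section B proves the bounds for the simplex, the spectraplex and the $\ell_1$ ball.
- Section C turns martingales into hard instances and proves the remaining results.

## A Preliminaries

### A.1 Mirror descent with a general modulus

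A continuous convex function $\Phi$ on $\mathcal X$ has *modulus* $\varphi$ if, for every linear function $\ell$, the minimizer $x$ of $\Phi+\ell$ on $\mathcal X$ satisfies
$$
(\Phi+\ell)(y)\ge(\Phi+\ell)(x)+\varphi(\|y-x\|)\qquad\text{for all }y\in\mathcal X.
$$
For the mirror maps used below, this follows from first-order optimality and the same lower bound on the Bregman divergence. The next lemma is the standard analysis of dual averaging [19], the lazy form of mirror descent, with the constants kept.

**Lemma A.1.** *Let $\Phi$ have modulus $\varphi$ and let $\max_{\mathcal X}\Phi-\min_{\mathcal X}\Phi\le R^2$. Suppose $\varphi$ is convex and finite near $\varepsilon$, with $\varphi(0)=0<\varphi(\varepsilon)$. Then a deterministic algorithm solves (OPT) with $\lfloor R^2/\varphi(\varepsilon)\rfloor$ subgradient queries, and $Q_W(\mathcal X,\varepsilon)\le R^2/\varphi(\varepsilon)$.*

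*Proof.* Choose $\eta\in\partial\varphi(\varepsilon)$. Then $\eta>0$, and $\varphi(v)-\eta v\ge\varphi(\varepsilon)-\eta\varepsilon$ for all $v\ge0$.

Let $x_t$ minimize $\Phi+\eta\sum_{s<t}\langle g_s,\cdot\rangle$ on $\mathcal X$, let $m_t$ be the minimum value, and take $g_t\in\partial f(x_t)$. Since $\|g_t\|_*\le1$,
$$
m_{t+1}\ge m_t+\varphi(\|x_{t+1}-x_t\|)+\eta\langle g_t,x_{t+1}\rangle
\ge m_t+\eta\langle g_t,x_t\rangle+\varphi(\varepsilon)-\eta\varepsilon .
$$
For a minimizer $x^\star$ of $f$ on $\mathcal X$, we also have $m_{N+1}\le\Phi(x^\star)+\eta\sum_{t\le N}\langle g_t,x^\star\rangle$. Summing and using convexity gives
$$
f\Big(\frac1N\sum_{t\le N}x_t\Big)-f(x^\star)\le\varepsilon-\frac1\eta\Big(\varphi(\varepsilon)-\frac{R^2}{N}\Big).
$$
For $N=\lfloor R^2/\varphi(\varepsilon)\rfloor+1$ the right side is strictly below $\varepsilon$. The average depends only on $g_1,\dots,g_{N-1}$.

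The slack does not depend on $f$. We may therefore round each subgradient to a sufficiently fine finite net of the dual unit ball. Only finitely many query points can then occur, as our model requires. ∎

### A.2 Hidden chains

The following lemma puts the hybrid argument of [2] in a form that allows nonlinear and dependent pieces.

**Lemma A.2.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$ be a filtration of a finite probability space, and let $h_t$ be a $\mathcal G_t$-measurable convex function on $V$. Fix a convex function $w$ and numbers $\gamma>0$ and $m$. Set*
$$
f=\max\{w,\ h_1-\gamma,\ \dots,\ h_N-N\gamma\}.
$$
*Suppose that for every $t\in[N]$ and $x\in V$, conditionally on $\mathcal G_{t-1}$, the following both hold with probability at least $1-\delta$:*

*(a) $h_i(x)-i\gamma<\max\{w(x),\,h_t(x)-t\gamma\}$ for all $i>t$;*

*(b) if $x\in\mathcal X$, then $h_t(x)\ge m-\gamma$.*

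*Then an algorithm of depth at most $N-1$ and width $W$ outputs a point with $f(\hat x)<m-(N+1)\gamma$ with probability at most $4N^2W\delta$.*

*Proof.* Pad the depth to $N-1$. Let $f^{(t)}=\max\{w,h_1-\gamma,\dots,h_t-t\gamma\}$, and consider the modified run in which round $t$ queries $f^{(t)}$. Its state $\psi_t$ just before round $t$ is $\mathcal G_{t-1}$-measurable. Its final state $\psi'$ is $\mathcal G_{N-1}$-measurable.

If (a) holds at $x$, then $f=f^{(t)}$ near $x$ by continuity, so the two oracles agree at $x$. Let $\Pi_t$ project onto those $W$-tuples of query points for which (a) fails at some entry. Conditioning on $\mathcal G_{t-1}$ and taking a union bound gives $\mathbb E\|\Pi_t\psi_t\|^2\le W\delta$.

Let $\psi$ be the final state of the true run. Replacing the oracles one round at a time gives
$$
\|\psi-\psi'\|\le\sum_{t<N}\big\|(O_f^{\otimes W}-O_{f^{(t)}}^{\otimes W})\psi_t\big\|\le2\sum_{t<N}\|\Pi_t\psi_t\| .
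$$
Let $P$ project onto the outputs with $f(\hat x)<m-(N+1)\gamma$. Every such output violates (b) for $t=N$, so $\mathbb E\|P\psi'\|^2\le\delta$. By Minkowski's inequality,
$$
(\mathbb E\|P\psi\|^2)^{1/2}\le\sqrt\delta+2(N-1)\sqrt{W\delta}\le2N\sqrt{W\delta}. \qquad∎
$$

Our hard distributions have finite support. After fixing its random seed, a classical algorithm with exact real arithmetic queries only finitely many points on them. The lower bounds therefore cover such algorithms too.

## B The simplex and the spectraplex

The function $\Lambda$ is convex because $\mathrm{kl}$ is jointly convex. Pinsker's inequality and the choice $a,b=\frac12\pm\frac v4$ give
$$
v^2/2\le\Lambda(v)\le v\operatorname{artanh}(v/2)\le v^2\qquad(0\le v\le3/2). \tag{2}
$$

**Theorem B.1.** *There is an absolute constant $C$ such that, for all $d\ge2$, $W\ge1$, $\varepsilon\in(0,1]$ and $\mathcal X\in\{\Delta^d,\mathbb S^d\}$,*
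$$
\frac1{\Lambda(\varepsilon)}\,\ln\frac{d\,\varepsilon^6}{C\ln^6(2dW/\varepsilon)}\ \le\ Q_W(\mathcal X,\varepsilon)\ \le\ \frac{\ln d}{\Lambda(\varepsilon)} .
$$

*Proof of the upper bound.* Take $\Phi$ to be the negative Shannon or von Neumann entropy, so that $R^2=\ln d$. The Bregman divergence between $y$ and $x$ is their relative entropy.

Measure the projector onto the positive part of $y-x$. The two resulting probabilities differ by $\|y-x\|/2$. By data processing, the relative entropy is at least $\Lambda(\|y-x\|)$. Now apply Lemma A.1. ∎

*Proof of the lower bound.* We first take $\mathcal X=\Delta^d$.

**Step 1: parameters.** Put $\lambda=\ln(2dW/\varepsilon)$ and $A=\ln\big(d\varepsilon^6/(C_0\lambda^6)\big)$, where the absolute constant $C_0\ge1$ is chosen in Step 5. We show that $Q_W>A/\Lambda(\varepsilon)$ whenever $A\ge12$. This proves the theorem with $C=e^{12}C_0$, since the claimed bound is negative when $A<12$.

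Set
$$
N=\lfloor A/\Lambda(\varepsilon)\rfloor+1,\qquad s=\frac1{\varepsilon N},\qquad\gamma=\frac sN,\qquad v=\varepsilon+6s .
$$
By (2), $12\le N\varepsilon^2\le3\lambda$. Hence $v\le3\varepsilon/2$ and $\gamma\le s\le1$. Convexity on $[\varepsilon,3\varepsilon/2]$ gives
$$
\Lambda(v)\le\Lambda(\varepsilon)+6s\,\frac{\Lambda(3\varepsilon/2)}{\varepsilon/2}\le\Lambda(\varepsilon)+\frac{27}N,
\qquad\text{so}\qquad N\Lambda(v)\le A+28. \tag{3}
$$

Choose $a>b$ with $a-b=v/2$ and $\mathrm{kl}(a\|b)=\Lambda(v)$. We check that $b$ is bounded away from $0$ and $1$. First,
$$
v^2\ge\mathrm{kl}(a\|b)=\int_b^a\frac{a-u}{u(1-u)}\,du\ge\frac{v^2}{8\min\{a,1-b\}},
$$
so $a\ge1/8$ and $1-b\ge1/8$. Second, $9/4\ge\mathrm{kl}(a\|b)\ge a\ln(1/b)-\ln2$, so $b\ge e^{-24}$. Writing
$$
m=1-2b,\qquad\beta=1-|m|,
$$
we obtain $e^{-24}\le\beta\le1$. Finally, let
$$
\pi_0=\frac{e^{-N\Lambda(v)}}{\varepsilon\sqrt{8N}},\qquad\tau=\frac2{d\pi_0}.
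$$

**Step 2: the instance.** For $t\in[N]$ and $j\in[d]$, let $\xi_{tj}$ be independent signs equal to $-1$ with probability $b$. Their mean is $m$. Let $\mathcal G_t$ be generated by the first $t$ rows, and set
$$
h_t(x)=\sum_{j=1}^d\big(|x_j+\tau\xi_{tj}|-\tau\big),\qquad w(x)=\|x\|_1-2 .
$$
The function $f$ of Lemma A.2 is then convex and $1$-Lipschitz in $\ell_1$ on all of $\mathbb R^d$.

**Step 3: the pieces stay hidden.** Fix $x\in\mathbb R^d$ and $t\in[N]$. Let $c$ be obtained by clipping each coordinate of $x$ to $[-\tau,\tau]$. For a sign $\xi$, checking the three ranges of $x_j$ gives
$$
|x_j+\tau\xi|-\tau=\xi c_j+|x_j|-|c_j| .
$$
Therefore $h_i(x)=\bar h(x)+Z_i$, where
$$
\bar h(x)=m\sum_jc_j+\|x\|_1-\|c\|_1,\qquad Z_i=\sum_j(\xi_{ij}-m)c_j .
$$
The term $\bar h(x)$ is deterministic and is the same for every piece.

For $i\ge t$, the variable $Z_i$ is independent of $\mathcal G_{t-1}$. Also $\|c\|_2^2\le\tau\|c\|_1$. By Hoeffding's inequality, except with probability
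$$
\delta=2N\exp\Big(-\frac{\beta\gamma^2}{54\tau}\Big),
$$
we have
$$
|Z_i|\le\frac\gamma3\sqrt{\beta\|c\|_1/3}\qquad\text{for all }i\ge t .
$$
Assume this event.

- If $\beta\|c\|_1\le3$, then $|Z_i|\le\gamma/3$ for all $i\ge t$. Hence $h_i(x)-i\gamma<h_t(x)-t\gamma$ for $i>t$.
- If $\beta\|c\|_1>3$, then $|Z_i|\le\beta\|c\|_1/9$. Hence $h_i(x)\le\|x\|_1-\frac89\beta\|c\|_1<w(x)$.

This proves (a). If $x\in\Delta^d$, then $c\ge0$ and $\|c\|_1\le1$. The first case applies, and $\bar h(x)=1-(1-m)\|c\|_1\ge m$. This proves (b).

By Lemma A.2, an algorithm of depth at most $N-1$ satisfies
$$
f(\hat x)\ge m-(N+1)\gamma\ge m-2s \tag{4}
$$
except with probability $4N^2W\delta$.

**Step 4: a good solution exists.** Call column $j$ *good* if at least $(a-s)N$ of its entries equal $-1$. The standard estimate for binomial coefficients [21, Lemma 17.5.1] gives, for $0\le k\le N$,
$$
\Pr[\mathrm{Bin}(N,b)=k]\ge\frac{e^{-N\,\mathrm{kl}(k/N\|b)}}{\sqrt{2N}} .
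$$
The interval $[(a-s)N,aN]$ has length $1/\varepsilon\ge1$, so it contains at least $1/(2\varepsilon)$ integers $k$. Each satisfies $b\le k/N\le a$, and hence $\mathrm{kl}(k/N\|b)\le\Lambda(v)$. A column is therefore good with probability at least $\pi_0$.

Let $J$ be the set of good columns. By Chernoff's bound, $|J|\ge d\pi_0/2=1/\tau$ except with probability $e^{-1/(4\tau)}$. Condition on such a set $J$, and let $x^\circ$ be the uniform distribution on it. Its coordinates are at most $\tau$, so
$$
h_t(x^\circ)=\frac1{|J|}\sum_{j\in J}\xi_{tj}.
$$
Given $J$, the columns are independent and each has exchangeable entries. Each summand thus has mean at most $1-2(a-s)=m-v+2s$.

By Hoeffding's inequality, $h_t(x^\circ)\le m-v+3s$ for every $t$, except with probability $Ne^{-s^2/(2\tau)}$. Also $w(x^\circ)=-1\le1-2a=m-v$. Consequently
$$
\min_{\Delta^d}f\le m-v+3s. \tag{5}
$$

**Step 5: conclusion.** When (4) and (5) both hold, the error is at least $v-5s>\varepsilon$. It remains to bound the three failure probabilities. By (3) and $N\le3\lambda/\varepsilon^2$,
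$$
\frac{\gamma^2}\tau=\frac{d\,e^{-N\Lambda(v)}}{2\sqrt8\,\varepsilon^3N^{9/2}}
\ge c_1\frac{d\,\varepsilon^6e^{-A}}{\lambda^{9/2}}\ge c_1C_0\lambda
$$
for an absolute constant $c_1>0$. Moreover, $\ln(2NW)\le4\lambda$ and $\gamma\le s\le1$. For $C_0$ large enough, each of
$$
4N^2W\delta,\qquad e^{-1/(4\tau)},\qquad Ne^{-s^2/(2\tau)}
$$
is at most $1/10$. The algorithm then succeeds on the random instance with probability at most $3/10$. Thus $Q_W(\Delta^d,\varepsilon)\ge N$.

For the spectraplex, compose $h_t$ and $w$ with the map that sends a matrix to its diagonal. This map is a contraction from the trace norm to $\ell_1$, and it sends $\mathbb S^d$ onto $\Delta^d$. Conditions (a) and (b), and the bound (5), are preserved. ∎

**Corollary B.2 (The $\ell_1$ ball).** *Let $\varepsilon\le1/2$ and $W\le\mathrm{poly}(d)$. For all large $d\ge\varepsilon^{-7}$, we have $Q_W(\mathcal B_1^d,\varepsilon)=\Theta(\varepsilon^{-2}\ln d)$.*

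*Proof.* Given $f$, let $F=\frac12\big(f+\operatorname{dist}_1(\cdot,\Delta^d)\big)$. This function is convex and $1$-Lipschitz, and a local oracle for $F$ is a local oracle for $f$.

If $y\in\Delta^d$ is nearest to $x$, then $f(y)\le2F(x)$. Also $2F=f$ on $\Delta^d$. Hence $Q_W(\mathcal B_1^d,\varepsilon)\ge Q_W(\Delta^d,2\varepsilon)$. For the upper bound, write $x=y_+-y_-$ with $(y_+,y_-)\in\Delta^{2d}$. ∎

## C Hard instances from martingales

### C.1 A transfer lemma

**Lemma C.1.** *Let $E$ be a finite-dimensional normed space, and let $1<p<\infty$, $\zeta\in(0,1/10)$, $\alpha\in(0,1]$ and $B\ge1$. On a finite probability space, let $g_1,\dots,g_N$ be $E^*$-valued martingale differences and let $z$ be $E$-valued. Suppose that, for all $t$,*
$$
\mathbb E\|g_t\|_*^q\le1,\quad\mathbb E\|z\|^p\le1,\quad\mathbb E\langle g_t,z\rangle\ge\alpha,\quad\|g_t\|_*\le B,\quad\mathbb E\|z\|^{2p}\le B^{2p}.
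$$
*Put $r=\max\{2,q\}$ and $\gamma=\zeta\alpha/(N+1)$, and assume*
$$
n\ge\frac{30NB^{2\max\{p,q\}}}{(\zeta\alpha)^2},\qquad n^{2/r}\ge\frac{162B^2}{\gamma^2}\ln(80N^3W). \tag{6}
$$
*Then the unit ball $\mathcal X$ of $\ell_p^n(E)$ satisfies $Q_W(\mathcal X,\varepsilon)\ge N$ for every $\varepsilon<(1-4\zeta)\alpha$.*

*Proof.* We use the isometric normalization $\|x\|=(\frac1n\sum_j\|x_j\|^p)^{1/p}$. Take $n$ independent copies $(g_{1j},\dots,g_{Nj},z_j)$, with the product filtration $(\mathcal G_t)$. Set
$$
h_t(x)=\frac1{(1+\zeta)n}\sum_j\langle g_{tj},x_j\rangle,\qquad w(x)=\|x\|-2,\qquad x^\circ=-\frac{(z_1,\dots,z_n)}{1+\zeta},
$$
and define $f$ as in Lemma A.2.

By Chebyshev's inequality and the first condition in (6), with probability at least $9/10$ the following hold for all $t$:
$$
\frac1n\sum_j\|g_{tj}\|_*^q\le1+\zeta,\qquad\frac1n\sum_j\|z_j\|^p\le1+\zeta,\qquad\frac1n\sum_j\langle g_{tj},z_j\rangle\ge(1-\zeta)\alpha .
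$$
In that case $f$ is $1$-Lipschitz, $x^\circ\in\mathcal X$, and
$$
f(x^\circ)\le-\frac{1-\zeta}{(1+\zeta)^2}\,\alpha\le-(1-3\zeta)\alpha .
$$

Now fix $x$ and $t$, and condition on $\mathcal G_{t-1}$. The copies remain independent, and $g_{ij}$ has mean zero for every $i\ge t$. Comparing the $\ell_2$ and $\ell_p$ norms gives
$$
\frac1{n^2}\sum_j\|x_j\|^2\le n^{-2/r}\|x\|^2 .
$$
By Hoeffding's inequality, $|h_i(x)|\le\gamma\|x\|/9$ for all $i\ge t$, except with probability
$$
\delta=2N\exp\Big(-\frac{\gamma^2n^{2/r}}{162B^2}\Big)\le\frac1{40N^2W}.
$$
If $\|x\|\le3$, this gives $|h_i(x)|\le\gamma/3$. If $\|x\|>3$, it gives $h_i(x)<w(x)$. Thus (a) and (b) hold with $m=0$.

By Lemma A.2, an algorithm of depth at most $N-1$ has $f(\hat x)\ge-\zeta\alpha$ with probability at least $9/10$. So with probability at least $4/5$, the instance is $1$-Lipschitz and the error is at least $(1-4\zeta)\alpha>\varepsilon$. ∎

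### C.2 The range $1<p\le2$

**Theorem C.2.** *For each $p\in(1,2]$ there is an exponent $k$ with the following property. For every $\zeta>0$ there are $C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $d\ge C(\ln(3W)/\varepsilon)^k$, then*
$$
\frac{1-\zeta}{(p-1)\varepsilon^2}\le Q_W(\mathcal B_p^d,\varepsilon)\le\frac1{(p-1)\varepsilon^2}.
$$

*Proof.* The function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex with respect to $\ell_p$ [20]. Lemma A.1, with $R^2=1/2$ and $\varphi(v)=(p-1)v^2/2$, gives the upper bound.

For the lower bound, it suffices to take $\zeta<1/10$ and obtain a factor $1-O(\zeta)$. Put
$$
\theta=\frac\varepsilon{1-5\zeta},\qquad N=\Big\lfloor\frac{1-\zeta}{(p-1)\theta^2}\Big\rfloor .
$$
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Define a martingale by
$$
z_0=\zeta,\qquad z_t=z_{t-1}(1+a_t\sigma_t),\qquad a_t=\frac\theta{\rho_{t-1}},\qquad\rho_t=(\mathbb E|z_t|^p)^{1/p}.
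$$
The numbers $\rho_t$ are nondecreasing. Hence $a_t\le\theta/\zeta<1$ for small $\varepsilon$, and $z_t>0$.

Taylor expansion gives $(\mathbb E|1+a\sigma|^p)^{2/p}=1+(p-1)a^2+O(a^4)$. For small $\varepsilon$, therefore,
$$
\rho_t^2\le\rho_{t-1}^2+(1+\zeta)(p-1)\theta^2,\qquad\text{and so}\qquad\rho_N^2\le\zeta^2+(1-\zeta^2)=1 .
$$
Next, $\mathbb E(1+a\sigma)^{2p}\le\mathbb E(1+a\sigma)^4\le e^{7a^2}$ for $0\le a\le1$. Since $\sum_ta_t^2\le1/((p-1)\zeta^2)$,
$$
\mathbb Ez_t^{2p}\le M:=\exp\Big(\frac7{(p-1)\zeta^2}\Big)\qquad(t\le N).
$$

Choose $H$ with $H^p=M/\zeta^{p+1}$, and set
$$
g_t=\sigma_t\Big(\frac{z_{t-1}}{\rho_{t-1}}\Big)^{p-1}\mathbf 1[z_{t-1}\le H].
$$
These are martingale differences, and $\mathbb E|g_t|^q\le1$ because $(p-1)q=p$. Furthermore,
$$
\mathbb E[g_tz_N]=\mathbb E[g_tz_t]=\theta\,\frac{\mathbb E\big[z_{t-1}^p\mathbf 1[z_{t-1}\le H]\big]}{\rho_{t-1}^p}
\ge\theta\Big(1-\frac M{H^p\zeta^p}\Big)=(1-\zeta)\theta .
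$$

Apply Lemma C.1 with $E=\mathbb R$, $z=z_N$, $\alpha=(1-\zeta)\theta$ and $B=\max\{M,(H/\zeta)^{p-1}\}$. We have $\varepsilon<(1-4\zeta)\alpha$. Since $B$ does not depend on $\varepsilon$, condition (6) holds in the stated dimensions. Finally, $N\ge(1-O(\zeta))/((p-1)\varepsilon^2)$ for small $\varepsilon$. ∎

### C.3 The range $p\ge2$ and arbitrary norms

All martingales in this subsection have finite length and take finitely many values.

**Lemma C.3 (After Pisier [15]).** *Let $p\ge2$. The constant $\kappa_p(E)$ is positive and attained, and*
$$
\kappa_p(E)=\inf\frac{\mathbb E\|M_L\|^p}{\sum_{l=1}^L\mathbb E\|M_l-M_{l-1}\|^p},
$$
*where the infimum is over nonconstant $E$-valued martingales with $M_0=0$. Moreover, $\kappa_p(\mathbb R)=\kappa_p$.*

*Proof.* Call the infimum $\kappa'$. If $\Phi$ satisfies (1) with constant $\kappa$, apply (1) to each step of a martingale and take expectations. The linear terms vanish, so $\kappa\le\kappa'$.

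For the converse, define
$$
\Phi(x)=\inf\Big\{\mathbb E\|M_L\|^p-\kappa'\sum_l\mathbb E\|M_l-M_{l-1}\|^p:\ M\text{ a martingale with }M_0=x\Big\}.
$$
This function is even, $\Phi(0)=0$, and $\Phi(x)\le\|x\|^p$. Concatenating martingales shows that every finitely valued $D$ of mean zero satisfies
$$
\Phi(x)\le\mathbb E\,\Phi(x+D)-\kappa'\,\mathbb E\|D\|^p. \tag{7}
$$
Taking $x=0$ and $D=\pm y$ gives $\Phi(y)\ge0$. So $\Phi$ is finite, and (7) shows that it is convex. For $s\in\partial\Phi(x)$ and $u\in(0,1)$, (7) also gives
$$
\Phi(x)+u\langle s,y-x\rangle\le\Phi\big(x+u(y-x)\big)\le u\Phi(y)+(1-u)\Phi(x)-\kappa'u(1-u)^p\|y-x\|^p .
$$
Subtract $\Phi(x)$, divide by $u$, and let $u\to0$. This yields (1) with $\kappa=\kappa'$.

On $\mathbb R$, the function $|x|^p$ satisfies (1) with constant $\kappa_p$ by homogeneity, so $\kappa_p(\mathbb R)\ge\kappa_p$. In any basis of $E$, a small multiple of $\sum_i|x_i|^p$ then shows that $\kappa_p(E)>0$.

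For the reverse inequality on $\mathbb R$, fix $t\ne0$. Let $D$ equal $t$ with probability $u$ and $-tu/(1-u)$ otherwise. Start with a uniform sign $M_1$, and multiply repeatedly by independent copies of $1+D$. Since $\mathbb E|1+D|^p>1$, summing a geometric series shows that the ratio in the lemma tends to
$$
\frac{\mathbb E|1+D|^p-1}{\mathbb E|D|^p}
$$
as the length grows. As $u\to0$, this tends to $(|1+t|^p-1-pt)/|t|^p$. Hence $\kappa_p(\mathbb R)\le\kappa_p$. ∎

**Theorem C.4.** *For each $p\in[2,\infty)$ there is an exponent $k$ with the following property. For every finite-dimensional normed space $E\ne\{0\}$ and every $\zeta>0$, there are $C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $n\ge C(\ln(3W)/\varepsilon)^k$, then the unit ball $\mathcal X$ of $\ell_p^n(E)$ satisfies*
$$
\frac{1-\zeta}{\kappa_p(E)\,\varepsilon^p}\le Q_W(\mathcal X,\varepsilon)\le\frac1{\kappa_p(E)\,\varepsilon^p}.
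$$

*Proof.* Write $\kappa=\kappa_p(E)$ and take $\Phi$ as in (1). The function $\sum_j\Phi(x_j)$ takes values in $[0,1]$ on $\mathcal X$ and has modulus $\kappa v^p$. Lemma A.1 gives the upper bound.

For the lower bound, we split each step of a nearly extremal martingale into many steps of nearly equal gain. It suffices to take $\zeta<1/10$ and obtain a factor $1-O_p(\zeta)$.

By Lemma C.3 there is a martingale $M_0=0,M_1,\dots,M_L$, with natural filtration $(\mathcal M_l)$, such that
$$
\mathbb E\|M_L\|^p=1,\qquad e_l:=\mathbb E\|M_l-M_{l-1}\|^p>0,\qquad\sum_le_l\ge\frac{1-\zeta}\kappa .
$$
It does not depend on $\varepsilon$. By duality, choose $\mathcal M_l$-measurable $E^*$-valued variables $u_l$ with
$$
\mathbb E\|u_l\|_*^q=1,\qquad\mathbb E\langle u_l,M_l-M_{l-1}\rangle=e_l^{1/p}.
$$
Put $\bar u_l=\mathbb E[u_l\mid\mathcal M_{l-1}]$. Jensen's inequality gives $\mathbb E\|\bar u_l\|_*^q\le1$.

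Let
$$
\theta=\frac{\varepsilon}{1-5\zeta},\qquad n_l=\lfloor e_l/\theta^p\rfloor,\qquad i_0=\lceil\zeta^{-1/(q-1)}\rceil .
$$
For small $\varepsilon$, every $n_l$ exceeds $i_0$. Let $I_l$ be uniform on $[n_l]$, with these indices independent of each other and of $M$. For $1\le i\le n_l-i_0$, define
$$
g_{l,i}=\frac{n_l^{1/q}}{1+\zeta}\Big(\mathbf 1[I_l=i]\,u_l-\frac{\mathbf 1[I_l>i]}{n_l-i}\,\bar u_l\Big).
$$
Order the pairs $(l,i)$ lexicographically. We verify the hypotheses of Lemma C.1 with $z=M_L$.

*Martingale property.* Let $\mathcal F_{l,i}$ be generated by $\mathcal M_{l-1}$, the variables $I_1,\dots,I_{l-1}$ and $\min\{I_l,i+1\}$, and the events $S\cap\{I_l\le i\}$ with $S\in\mathcal M_l$. These fields increase, and $g_{l,i}$ is $\mathcal F_{l,i}$-measurable.

Condition on $\mathcal F_{l,i-1}$, which contains all earlier fields. If $I_l<i$, then $g_{l,i}=0$. Otherwise $I_l$ is uniform on $\{i,\dots,n_l\}$ and independent of $u_l$, whose conditional mean is $\bar u_l$. Both terms in the parentheses then have mean $\bar u_l/(n_l-i+1)$, so $g_{l,i}$ has mean zero.

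*Norm.* The two terms have disjoint supports, and $n_l-i\ge i_0$. Therefore
$$
\mathbb E\|g_{l,i}\|_*^q\le\frac{1+(n_l-i)^{1-q}}{(1+\zeta)^q}\le1 .
$$

*Gain.* We have $\mathbb E\langle u_l-\bar u_l,M_L\rangle=\mathbb E\langle u_l,M_l-M_{l-1}\rangle$. Since $I_l$ is independent of $M$,
$$
\mathbb E\langle g_{l,i},M_L\rangle=\frac{n_l^{1/q-1}}{1+\zeta}\,e_l^{1/p}=\frac{(e_l/n_l)^{1/p}}{1+\zeta}\ge(1-\zeta)\theta .
$$

We may thus take $\alpha=(1-\zeta)\theta$, which satisfies $\varepsilon<(1-4\zeta)\alpha$. The variables $u_l$ and $M_L$ are bounded independently of $\varepsilon$, so $B=O(\theta^{-p/q})$ suffices. The number of martingale differences is $O(\theta^{-p})$, and (6) holds in the stated range of $n$. For small $\varepsilon$, that number is
$$
N=\sum_l(n_l-i_0)\ge\frac{1-\zeta}{\kappa\,\theta^p}-L(i_0+1)\ge\frac{1-O_p(\zeta)}{\kappa\,\varepsilon^p}.
$$
Lemma C.1 completes the proof. ∎
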